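\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}

\title{Which lags should be averaged? Optimal error exponents for rank-based estimators of Sobol indices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}

\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\MI}{\operatorname{MI}}
\newcommand{\opt}{{\operatorname{opt}}}
\newcommand{\lag}{{\operatorname{lag}}}
\newcommand{\cons}{{\operatorname{cons}}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Z}{\mathbb Z}

\begin{document}

\maketitle

\begin{abstract}
A first order Sobol index can be estimated by averaging $k$ auto-correlations of the outputs sorted by their inputs. The asymptotic variance is the same whichever $k$ lags are used. We show that the probability of overestimating the index depends on the lags at the exponential scale, and we solve the resulting optimization problem for every model with a bounded output and a continuous input. An average is optimal if, and only if, its weights are asymptotically equal and its lags satisfy no short integer relation, as for $1,m,\dots,m^{k-1}$ with $m\to\infty$. For small errors, the usual lags $1,\dots,k$ give the worst of all equally weighted averages. We also find the best exponent available to a consistent estimator that pairs each output with $k$ neighbors. For $k\geq2$, no choice of lags attains it, but the average of $k$ locally shuffled rank estimators does.
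\end{abstract}

\textbf{Keywords:} Sensitivity analysis, estimator averaging, large deviations, graph lifts

\section{Introduction}

The Sobol index of an output $Y$ with respect to a real input $X$ is
$$ S=\frac{\eta-\E(Y)^2}{\var(Y)},\qquad \eta=\E\big(\Phi^2(X)\big), $$
where $\Phi(X)=\E(Y|X)$. We also write $V(X)=\var(Y|X)$. Many estimators of $\eta$ from one iid sample multiply outputs whose inputs are close. They differ in how the pairs are formed.
\begin{itemize}
\item The rank estimator of \cite{GGKL}, which follows an idea of Chatterjee \cite{Cha}, pairs each observation with its successor. A central limit theorem for any bounded output and continuous input is proved in \cite{CGP}.
\item Nearest neighbors and other geometric graphs are used in \cite{DGLW,DGS}.
\item Several successors are used by Klein and Rochet \cite{KR} and, for Chatterjee's coefficient, by Lin and Han \cite{LH}. For the latter coefficient, all pairs within blocks of ranks are used in \cite{NLLC}.
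\end{itemize}

Klein and Rochet consider one estimator $\widehat\eta^{(\ell)}$ for each lag $\ell$. Under regularity conditions, their covariance formula shows that the mean of any $k$ of them has asymptotic variance
\begin{equation}\label{eq:var} \sigma^2_\opt+\frac1k\,\E\big(V^2(X)\big), \end{equation}
where $\sigma^2_\opt$ is the efficiency bound of \cite{DG}. The lags do not appear in \eqref{eq:var}. We ask whether they are really interchangeable and, if not, which ones are the best.

Our criterion is the exponential rate of decay of $\PP(\widehat S\geq s)$ for $s>S$. This is the probability of wrongly declaring an input influential. The ratio of two such exponents is the inverse ratio of the sample sizes needed to reach the same very small risk. Concentration inequalities for rank statistics, such as that of \cite{Cha}, bound probabilities of this kind without identifying the rate. We know of no earlier computation of the exponent for a fixed number of lags.

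We compute it for all lags and weights, with no regularity condition on $\Phi$ or $V$. The best choice turns out to be the same for all models and all thresholds, and it consists of widely separated lags. We then allow much more general pairings with $k$ neighbors per observation, and prove that the best exponent is
\begin{equation}\label{eq:primal}
\inf\Big\{\KL(Q_{X,Y}\,|\,P)+k\,\MI_Q(Y;Y'\,|\,X)\ :\ \cov_Q(Y,Y')\geq s\var_Q(Y)\Big\}.
\end{equation}
Here $P$ is the law of $(X,Y)$, $\KL$ is the Kullback--Leibler divergence and $\MI$ is the conditional mutual information. The infimum runs over the laws $Q$ of triples such that $(X,Y)$ and $(X,Y')$ have the same distribution. Formula \eqref{eq:primal} is a large deviation counterpart of \eqref{eq:var}. The first term is the cost of drawing a misleading sample, and the second is the cost of pairing it in a misleading way $k$ times.

The comparisons rest on an inequality of Ruozzi \cite{Ruo} between the partition function of a graph and those of its lifts. We also use its combination, in the same paper, with Vontobel's description of the Bethe approximation by random lifts \cite{Von}. Lifts have been applied to extremal problems on graphs by Csikv\'ari \cite{Csi}, among others. The observation that a chain with two distant interaction ranges imitates a square lattice goes back to Kramers and Wannier \cite{KW}.

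Section \ref{sec:def} introduces the estimators and the quantities that describe their tails. The results are stated in Section \ref{sec:theory} and evaluated on an example in Section \ref{sec:num}. The Appendix contains the proofs.

\section{Rank and neighbor estimators}\label{sec:def}

We assume throughout that
\begin{equation}\label{H1}\tag{H1} X \text{ has no atom},\qquad |Y|\leq1,\qquad \var(Y)>0,\qquad S<1. \end{equation}
The bound $1$ on the output is only a normalization. Let $(X_{(i)},Y_{(i)})_{i\leq n}$ be an iid sample sorted by increasing inputs, and let $k\geq1$ be fixed. A \emph{lag average} is an estimator
$$ \sum_{j=1}^k\lambda_j\,\widehat\eta^{(\ell_j)},\qquad \widehat\eta^{(\ell)}=\frac1{n-\ell}\sum_{i=1}^{n-\ell}Y_{(i)}Y_{(i+\ell)}. $$
The lags $L=\{\ell_1<\dots<\ell_k\}$ and the weights $\lambda$ are deterministic, may depend on $n$, and satisfy
\begin{equation}\label{H2}\tag{H2} \ell_1\geq 1,\qquad \ell_k=o(n),\qquad \lambda_j\geq0,\qquad \textstyle\sum_j\lambda_j=1. \end{equation}

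More generally, a \emph{$k$-neighbor estimator} has the form
$$ \widehat\eta=\frac1n\sum_{i,j=1}^nW_{ij}Y_{(i)}Y_{(j)}+o(1), $$
where the remainder is bounded by a deterministic null sequence. The matrix $W$ is a function of the inputs and of an independent auxiliary variable. It is nonnegative with zero diagonal, each row sums to one and has at most $k$ nonzero entries, and the column sums are bounded by a constant $C_W$. Lag averages belong to this class, as one sees by reading the ranks modulo $n$. So do the $k$ nearest neighbors estimator and the mean over all pairs within blocks of $2k+1$ ranks. We call $\widehat\eta$ \emph{consistent} if it converges to $\eta$ in probability whenever $X$ has no atom and $|Y|\leq1$.

One more member of the class will be needed. Split the ranks into consecutive blocks with sizes between $b$ and $2b$, where $b\to\infty$ and $b=o(n)$. Permute each block uniformly at random, independently of the others, and compute $\widehat\eta^{(1)}$ on the permuted sample. The \emph{shuffled estimator} is the mean of $k$ independent repetitions of this operation. Probabilities involving it include the randomness of the permutations.

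To each estimator $\widehat\eta$ we associate
$$ \widehat S=\frac{\widehat\eta-\overline Y^2}{\widehat v},\qquad \mathcal E_n(s)=-\frac1n\log\PP\big(\widehat S\geq s\big), $$
where $\overline Y$ and $\widehat v$ are the empirical mean and variance of the outputs. We set $\widehat S=0$ if $\widehat v=0$.

The limits of $\mathcal E_n$ are expressed through three functions of $\theta\geq0$ and of a finite nonzero measure $\nu$ on $[-1,1]$:
\begin{align*}
\psi_{L,\lambda}(\theta,\nu)&=\lim_{m\to\infty}\frac1m\log\int\exp\Big(\theta\sum_{j=1}^k\lambda_j\sum_{i=1}^{m-\ell_j}y_iy_{i+\ell_j}\Big)\prod_{i=1}^m\nu(dy_i),\\
\psi_\lag(\theta,\nu)&=\lim_{N\to\infty}\frac1{N^k}\log\int\exp\Big(\frac\theta k\sum_{v\sim v'}y_vy_{v'}\Big)\prod_{v\in\{1,\dots,N\}^k}\nu(dy_v),\\
\psi_\opt(\theta,\nu)&=\sup_{q,\gamma}\Big\{\theta\int yy'\,d\gamma-k\KL(\gamma\,|\,q\otimes q)-\KL(q\,|\,\nu)\Big\}.
\end{align*}
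In the second line the sum runs over the edges of the grid. In the third, $q$ is a probability measure, $\gamma$ is a coupling of $q$ with itself, and $\KL(q|\nu)=\int\log(dq/d\nu)\,dq$. Both limits exist by the usual subadditivity argument.

Let $\mu_x$ be the law of $Y$ given $X=x$, and put $h_a(y)=y^2-(1-s)(y-a)^2$. For a function $\psi$ as above, define
\begin{equation}\label{eq:rate}
\Lambda_\psi(\theta,a)=\log\E\exp\psi\big(\theta,e^{-\theta h_a}\mu_X\big),\qquad I_\psi(s)=-\inf_{\theta\geq0,\ |a|\leq1}\Lambda_\psi(\theta,a).
\end{equation}
We write $I_\lag$ and $I_\opt$ for the exponents given by $\psi_\lag$ and $\psi_\opt$. The notation $\psi_\cons$, $I_\cons$ refers to the lags $1,\dots,k$ with equal weights.

\section{Theoretical results}\label{sec:theory}

We begin with the exponent of an arbitrary lag average.

\begin{prop}\label{prop:ld}
Assume \eqref{H1} and \eqref{H2}. Every subsequence of sample sizes has a further subsequence along which $\psi_{L,\lambda}$ converges pointwise to some $\psi$. Along such a subsequence, $\mathcal E_n(s)\to I_\psi(s)$ for all $s\in(S,1)$.
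\end{prop}

In particular, the exponent exists when the lags and weights do not depend on $n$. To identify the best choice, consider the length of the shortest integer relation between the lags,
$$ g(L)=\min\Big\{\sum_j|c_j|\ :\ c\in\Z^k\setminus\{0\},\ \sum_jc_j\ell_j=0\Big\}, $$
with $g(L)=\infty$ if $k=1$.

\begin{theorem}\label{th:lag}
Under \eqref{H1} and \eqref{H2}, every lag average satisfies
$$ \limsup_{n\to\infty}\mathcal E_n(s)\leq I_\lag(s),\qquad s\in(S,1). $$
Moreover, $\mathcal E_n(s)\to I_\lag(s)$ for all $s\in(S,1)$ if, and only if,
$$ g(L)\to\infty\qquad\text{and}\qquad\lambda_j\to1/k\ \text{ for all } j. $$
\end{theorem}

The condition does not involve the model. It holds for equal weights and $\ell_j=m^{j-1}$, where $m$ tends to infinity as slowly as one wishes, since the first nonzero coefficient of a relation is then a multiple of $m$. Consecutive lags lie at the other extreme.

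\begin{prop}\label{prop:worst}
Under \eqref{H1}, there is $s_0\in(S,1)$, depending only on $k$ and the model, such that the following holds for all equally weighted lag averages. If $L$ has the form $\{d,2d,\dots,kd\}$ for every $n$, then $\mathcal E_n\to I_\cons$ on $(S,1)$. If it has this form for no $n$, then
$$ \liminf_{n\to\infty}\mathcal E_n(s)>I_\cons(s),\qquad s\in(S,s_0). $$
\end{prop}

Both results come from the short cycles in the graph of paired observations. Products along a cycle tend to be large together, and each relation between the lags creates cycles. Some cycles remain for every choice of lags, namely $i,\ i+\ell_1,\ i+\ell_1+\ell_2,\ i+\ell_2$. Shuffling removes them, and the next theorem shows that nothing more can be gained.

\begin{theorem}\label{th:opt}
Assume \eqref{H1} and let $s\in(S,1)$.
\begin{enumerate}
\item[(i)] Every consistent $k$-neighbor estimator satisfies $\limsup_n\mathcal E_n(s)\leq I_\opt(s)$.
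\item[(ii)] The shuffled estimator is consistent and satisfies $\mathcal E_n(s)\to I_\opt(s)$.
\item[(iii)] The exponent $I_\opt(s)$ is equal to \eqref{eq:primal}.
\item[(iv)] If $k=1$, then $I_\lag(s)=I_\opt(s)$. If $k\geq2$, then $I_\cons(s)<I_\lag(s)<I_\opt(s)$ for all $s$ close enough to $S$.
\end{enumerate}
\end{theorem}

Thus the original rank estimator of \cite{GGKL} has exponent \eqref{eq:primal} with $k=1$, and it is optimal among consistent one-neighbor estimators. Restricting \eqref{eq:primal} to conditionally independent $Y,Y'$ leaves the Kullback--Leibler distance from $P$ to the models with index at least $s$. This is the classical benchmark for arbitrary consistent estimators \cite{BGZ}. Theorem \ref{th:opt} gives the sharp form it takes when only $k$ neighbors are allowed.

\section{Numerical illustration}\label{sec:num}

The exponents are explicit when $Y$ is a symmetric random sign independent of $X$, so that $S=0$. Let $\mu$ be the law of $Y$ and let $\beta=\theta/k$. The function $\Lambda_\psi(\theta,\cdot)$ is even and convex, hence $I_\psi(s)=\sup_{\theta\geq0}\{\theta s-\psi(\theta,\mu)\}$. A single lag gives $\psi=\log\cosh\theta$ and the exponent
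$$ I_1(s)=\frac{1+s}2\log(1+s)+\frac{1-s}2\log(1-s). $$
For $k=2$, the variables $y_iy_{i+1}$ turn the consecutive lags into an Ising chain with coupling and field both equal to $\beta$. The optimal lags lead to Onsager's formula \cite{Ons}. Thus
\begin{align*}
\psi_\cons(\theta,\mu)&=\log\frac{e^\beta\cosh\beta+\sqrt{e^{2\beta}\sinh^2\beta+e^{-2\beta}}}2,\\
\psi_\lag(\theta,\mu)&=\frac1{8\pi^2}\int_{[0,2\pi]^2}\log\big(\cosh^2(2\beta)-\sinh(2\beta)(\cos u+\cos v)\big)\,du\,dv.
\end{align*}
For any $k$, let $\gamma_\beta$ be the law of two symmetric signs with correlation $\tanh\beta$. Then
$$ \psi_\opt(\theta,\mu)=k\log\cosh\beta+\sup_{q,\gamma}\big\{(2k-1)\KL(q|\mu)-k\KL(\gamma|\gamma_\beta)\big\}, $$
which is the Bethe free energy of the Ising model, see \cite{DM}. The entropy form of Bonami's inequality \cite{Bon} reads $(1+\tanh\beta)\KL(\gamma|\gamma_\beta)\geq2\KL(q|\mu)$. The supremum therefore vanishes when $(2k-1)\tanh\beta\leq1$, and
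$$ I_\opt(s)=k\,I_1(s),\qquad 0<s\leq\frac1{2k-1},\quad s<1. $$
In this range, $k$ shuffles of one sample give the same exponent as the rank estimator on a sample $k$ times larger.

Table \ref{tab} evaluates these formulas. At $s=0.3$, the lags $1,2$ asymptotically need about $18\%$ more observations than the optimal lags, and $28\%$ more than the shuffled estimator.

\begin{table}[h]
\centering
\begin{tabular}{c|cccc}
$s$ & lag $1$ & lags $1,2$ & lags $1,m$ with $m\to\infty$ & two shuffles\\ \hline
0.1 & 0.50 & 0.91 & 0.99 & 1.00\\
0.2 & 2.01 & 3.38 & 3.88 & 4.03\\
0.3 & 4.57 & 7.13 & 8.44 & 9.14
\end{tabular}
\caption{\footnotesize Limit of $100\,\mathcal E_n(s)$ for a symmetric binary output independent of the input.}\label{tab}
\end{table}

\section{Conclusion}

Lag averages with the same asymptotic variance can have exponentially different risks of overestimating a Sobol index. The equally weighted lags $1,m,\dots,m^{k-1}$ with $m\to\infty$ are optimal among lag averages. The shuffled estimator is optimal among all consistent $k$-neighbor estimators. Both statements hold for all thresholds and all models satisfying \eqref{H1}.

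The comparison is made for a fixed $k$ and a fixed error, at a scale where the bias caused by long lags is invisible. It complements the choice of $k$ studied in \cite{KR}. The proofs use the positivity of the weights and of $\theta$. They do not cover underestimation, for which the cubic term in \eqref{eq:triangles} below changes sign. We also leave open whether consecutive lags remain the worst for thresholds far from $S$.

\section{Appendix}

Let $\mathcal M$ be the set of probability measures on $[-1,1]$. It is compact for the Wasserstein distance $d$ of order one. The mean and variance of $\mu\in\mathcal M$ are denoted by $\Phi_\mu$ and $V_\mu$. For a nonnegative $m\times m$ matrix $B$ with zero diagonal, set
$$ F\big(B;(\nu_i)_i\big)=\log\int\exp\Big(\sum_{i,j}B_{ij}y_iy_j\Big)\prod_{i=1}^m\nu_i(dy_i), $$
and write $F(B;\nu)$ if all the $\nu_i$ equal $\nu$. Each pair $e=(i,j)$ with $B_e>0$ is regarded as an edge. For a set $A$ of ranks, $W_A$ is the restriction of $W$ to $A\times A$, and $\partial A=\sum_{i\in A,j\notin A}W_{ij}$.

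By a \emph{free energy} we mean either $\psi_\opt$ or a pointwise limit of functions $\psi_{L,\lambda}$. The proof of Theorem \ref{th:lag} will show that $\psi_\lag$ is such a limit. From the definitions, a free energy is $1$-Lipschitz in $\theta$ and nondecreasing in $\nu$. It satisfies $\psi(0,\mu)=0$ on $\mathcal M$ and $\psi(\theta,c\nu)=\log c+\psi(\theta,\nu)$, and $(\theta,f)\mapsto\psi(\theta,e^f\mu)$ is convex. Testing the Gibbs variational formula with product measures, or taking $\gamma=q\otimes q$, gives
\begin{equation}\label{eq:mf} \psi(\theta,\nu)\geq\theta\,\Phi_q^2-\KL(q|\nu),\qquad q\in\mathcal M. \end{equation}
We abbreviate $\Psi_{\theta,a}(\mu)=\psi(\theta,e^{-\theta h_a}\mu)$. Note that $|h_a|\leq3$ and $|h_a'|\leq2$ on $[-1,1]$. Conditionally on the inputs and on $W$, the $Y_{(i)}$ are independent with laws $\mu_{X_{(i)}}$.

\subsection*{Technical lemmas}

\begin{lemma}\label{lem:cons}
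A $k$-neighbor estimator is consistent if, and only if, $\partial\{i:X_{(i)}\in D\}=o_P(n)$ for every interval $D$ and every atomless input law.
\end{lemma}

\begin{proof}
If $Y=\mathbf 1_D(X)$ and $A=\{i:X_{(i)}\in D\}$, then $n\widehat\eta=|A|-\partial A+o(n)$. This gives the necessity. Conversely, the conditional variance of $n^{-1}\sum W_{ij}Y_{(i)}Y_{(j)}$ is $O(1/n)$ by the Efron--Stein inequality. Its conditional mean is $n^{-1}\sum W_{ij}\Phi(X_{(i)})\Phi(X_{(j)})$. Replacing $\Phi$ by a step function $f$ with $|f|\leq1$ changes this mean by at most $(1+C_W)n^{-1}\sum|\Phi-f|(X_i)$. The resulting expression tends to $\E f^2(X)$ in probability. It remains to let $f\to\Phi$ in $L^1$.
\end{proof}

Lag averages and the shuffled estimator are therefore consistent, since $\partial A$ is respectively $O(\ell_k)$ and $O(b)$ for all intervals of ranks $A$.

\begin{lemma}\label{lem:cont}
Let $\Theta,\varepsilon>0$. The functions $\psi_{L,\lambda}$ are equicontinuous on $[0,\Theta]\times\mathcal M$, and every free energy $\psi$ is continuous there. Moreover, there is $K$ such that
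\begin{align*}
\big|F\big(\theta B;(e^{-\theta h_a}\mu_i)_i\big)-F\big(\theta B;(e^{-\theta h_a}\mu'_i)_i\big)\big|&\leq\varepsilon m+K\sum_{i=1}^m d(\mu_i,\mu_i'),\\
|\Psi_{\theta,a}(\mu)-\Psi_{\theta,a}(\mu')|&\leq\varepsilon+Kd(\mu,\mu')
\end{align*}
for all $\theta\leq\Theta$, $|a|\leq1$, all measures in $\mathcal M$, and all $B$ with row sums at most $1$ and column sums at most $C_W$.
\end{lemma}

\begin{proof}
Let $H(y)=\theta\sum B_{ij}y_iy_j-\theta\sum h_a(y_i)$. Then $|H|\leq4\Theta m$, and $H$ is $c$-Lipschitz in each coordinate with $c=(3+C_W)\Theta$. Take independent pairs $(Z_i,Z_i')$ that couple $\mu_i$ and $\mu_i'$ optimally. For $\alpha\in(0,1)$,
$$ H(Z)\leq(1-\alpha)H(Z')+c\sum_i|Z_i-Z_i'|+4\alpha\Theta m. $$
H\"older's inequality and the bound $e^{cu/\alpha}\leq1+ue^{2c/\alpha}$ on $[0,2]$ give
$$ \log\E e^{H(Z)}\leq\log\E e^{H(Z')}+8\alpha\Theta m+\alpha e^{2c/\alpha}\sum_id(\mu_i,\mu_i'). $$
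This proves the first inequality. The same argument without $h_a$ gives the equicontinuity of the $\psi_{L,\lambda}$.

For $\psi_\opt(\theta,\mu)$, which is nonnegative, only pairs $(q,\gamma)$ with $\KL(q|\mu)\leq\theta$ matter. Apply the Markov kernel of an optimal coupling from $\mu$ to $\mu'$ independently to both coordinates of $\gamma$. Neither divergence increases. By the Gibbs formula, each coordinate moves on average by at most $\alpha(\theta+e^{2/\alpha}d(\mu,\mu'))$. Hence $\psi_\opt$ is continuous. The last inequality follows from the uniform continuity of $(\theta,a,\mu)\mapsto\Psi_{\theta,a}(\mu)$.
\end{proof}

The next lemma reduces tail probabilities to partition functions of iid variables. Free energies need not be differentiable, so its first part is not a consequence of the G\"artner--Ellis theorem.

\begin{lemma}\label{lem:transfer}
Consider a $k$-neighbor estimator, a free energy $\psi$ and $s\in(S,1)$. The following statements hold, also along subsequences.
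\begin{enumerate}
\item[(a)] Suppose that the estimator is consistent and that
$$ F(\theta W_A;\mu)\geq|A|\,\psi(\theta,\mu)-\theta\,\partial A-o(n), $$
uniformly over the realizations of $W$, intervals of ranks $A$, finitely supported $\mu\in\mathcal M$ and bounded $\theta\geq0$. Then $\limsup\mathcal E_n(s)\leq I_\psi(s)$.
\item[(b)] Suppose that $W$ is independent of the sample. Suppose also that, for all fixed $\theta\geq0$ and finitely supported $\mu^1,\dots,\mu^r\in\mathcal M$,
$$ \log\E\exp F\big(\theta W;(\nu_i)_i\big)\leq\sum_{p=1}^r|A_p|\,\psi(\theta,\mu^p)+o(n), $$
uniformly over the partitions of the ranks into intervals $A_1,\dots,A_r$, where $\nu_i=\mu^p$ on $A_p$. Then $\liminf\mathcal E_n(s)\geq I_\psi(s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call $x\mapsto\tilde\mu_x\in\mathcal M$ a step kernel if its values are finitely supported and it is constant on each cell of a finite partition of $\mathbb R$ into intervals. Under any input law, the mean of $\Delta(X)=d(\mu_X,\tilde\mu_X)$ can be made arbitrarily small. Indeed, $\mathcal M$ is compact and Borel sets can be approximated by finite unions of intervals. Both hypotheses extend to unnormalized measures by scaling.

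We first prove (b). Write $\overline h_a=n^{-1}\sum h_a(Y_i)$, so that
\begin{equation}\label{eq:h} \overline h_a=\overline Y^2+s\widehat v-(1-s)(\overline Y-a)^2. \end{equation}
The event $\widehat S\geq s$ implies $\widehat\eta\geq\overline h_a$. We apply Markov's inequality, condition on the inputs, and use the hypothesis between the two bounds of Lemma \ref{lem:cont}. This gives
$$ \PP(\widehat S\geq s)\leq\E e^{n\theta(\widehat\eta-\overline h_a)}\leq e^{2\varepsilon n+o(n)}\Big(\E\exp\big(\Psi_{\theta,a}(\mu_X)+2K\Delta(X)\big)\Big)^n. $$
Let $n\to\infty$, then $\E\Delta(X)\to0$, then $\varepsilon\to0$, and optimize over $(\theta,a)$.

The proof of (a) has four steps.

\emph{Step 1: adding a margin.} Let $J(\delta)=\sup_{\theta,a}\{\theta\delta-\Lambda_\psi(\theta,a)\}$. Fix two short intervals around distinct points of the support of $Y$. Given $a$, let $D$ be the one farther from $a$. Inequality \eqref{eq:mf} with $q=\mu_x(\cdot|D)$ gives
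$$ \Psi_{\theta,a}(\mu_x)\geq\theta\Big((1-s)\int(y-a)^2dq-V_q\Big)+\log\mu_x(D)\geq\theta\delta_0+\log\mu_x(D), $$
where $\delta_0>0$ does not depend on $a$ or $x$ if the intervals are short enough. Hence $J(\delta_0)<\infty$. Being convex and nondecreasing, $J$ is continuous at $0$, where it equals $I_\psi(s)$. It suffices to show that $\limsup\mathcal E_n(s)\leq J(\delta)+6\varepsilon$ for $\delta\in(0,\delta_0)$ and $\varepsilon\in(0,1)$. Set $\Theta=2(J(\delta)+6)/\delta$.

\emph{Step 2: tilting the inputs.} Let $P_X$ be the law of $X$. We have
$$ \Lambda_\psi(\theta,a)=\max_R\big\{\E_R\Psi_{\theta,a}(\mu_X)-\KL(R|P_X)\big\}, $$
where $R$ ranges over the laws with bounded density with respect to $P_X$. With $u=\theta a$,
$$ \Psi_{\theta,a}(\mu)=\psi\big(\theta,e^{-s\theta y^2-2(1-s)uy}\mu\big)+(1-s)u^2/\theta $$
is convex and continuous on the triangle $|u|\leq\theta\leq\Theta$. The minimax theorem \cite{Fan} thus provides a single $R$ such that
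$$ \theta\delta-\E_R\Psi_{\theta,a}(\mu_X)\leq J(\delta)+\varepsilon-\KL(R|P_X)\qquad\text{for all }\theta\leq\Theta,\ |a|\leq1. $$

\emph{Step 3: cutting the graph.} Choose a step kernel with $K\E_R\Delta(X)\leq\varepsilon$. Refine its partition so that each interval has $R$-measure at most $\rho$, a small number depending only on $\delta$. Let $A_1,\dots,A_r$ be the corresponding sets of ranks, and let $W^\circ$ be $W$ with the entries between different sets removed. Define
$$ \Xi_a=\frac1n\sum_{i,j}W^\circ_{ij}Y_{(i)}Y_{(j)}-\overline h_a,\qquad\Gamma(\theta,a)=\frac1n\log\E\big(e^{n\theta\Xi_a}\,\big|\,X_1,\dots,X_n,W\big). $$
When the inputs are drawn from $R$, Lemma \ref{lem:cons} gives $\sum_p\partial A_p=o_P(n)$. By Lemma \ref{lem:cont}, the hypothesis and the law of large numbers,
$$ \Gamma(\theta,a)\geq\E_R\Psi_{\theta,a}(\tilde\mu_X)-2\varepsilon-o_P(1)\geq\E_R\Psi_{\theta,a}(\mu_X)-4\varepsilon-o_P(1), $$
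uniformly in $\theta\leq\Theta$ and $|a|\leq1$. Set $c=J(\delta)+6\varepsilon-\KL(R|P_X)$. Let $\Omega_n$ be the event that
$$ \max_p|A_p|\leq2\rho n,\qquad\sum_p\partial A_p\leq\delta n/8,\qquad\sup_{\theta\leq\Theta,\,|a|\leq1}\{\theta\delta-\Gamma(\theta,a)\}\leq c. $$
Its probability under $R$ tends to one. The usual change of measure gives $\PP(\Omega_n)\geq\exp(-n\KL(R|P_X)-o(n))$.

\emph{Step 4: tilting the outputs.} Fix the inputs and $W$ in $\Omega_n$. Let $\E_{\theta,a}$ refer to the law of the outputs tilted by $e^{n\theta\Xi_a}$. The map $a\mapsto\E_{\theta,a}\overline Y$ is nonincreasing from $[-1,1]$ to itself. It has a unique fixed point $a(\theta)$, which is continuous in $\theta$. By convexity of $\Gamma(\cdot,a)$,
$$ \E_{\Theta,a}\Xi_a\geq\Gamma(\Theta,a)/\Theta\geq\delta-c/\Theta\geq\delta/2\qquad\text{for all }a. $$
We can therefore choose $\theta\leq\Theta$ and $a=a(\theta)$ such that $\E_{\theta,a}\Xi_a\geq\delta/2$, with equality unless $\theta=0$.

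Under this tilted law, the groups $(Y_{(i)})_{i\in A_p}$ remain independent. Hence $\Xi_a$ and $\overline Y$ have variances at most $32\rho$. For $\rho$ small, the event
$$ G=\big\{|\Xi_a-\E_{\theta,a}\Xi_a|\leq\delta/8,\ (\overline Y-a)^2\leq\delta/8\big\} $$
has tilted probability at least $1/2$. On $G$ we have $\theta\Xi_a\leq\theta\delta$, so the untilted conditional probability of $G$ is at least $\frac12e^{n(\Gamma(\theta,a)-\theta\delta)}\geq\frac12e^{-nc}$. By \eqref{eq:h}, on $G$,
$$ \frac1n\sum_{i,j}W^\circ_{ij}Y_{(i)}Y_{(j)}\geq\overline Y^2+s\widehat v+\delta/4. $$
This forces $\widehat v>0$, and then $\widehat S\geq s$ for large $n$. Multiplying by $\PP(\Omega_n)$ ends the proof.
\end{proof}

An \emph{$M$-lift} of $B$ is obtained by choosing a permutation $\pi_e$ of a set of size $M$, the fiber, for each edge $e=(i,j)$. It is the matrix $\tilde B$ whose nonzero entries are $\tilde B_{(i,t),(j,\pi_e(t))}=B_{ij}$. The next lemma adapts the results of \cite{Ruo,Von} to our setting.

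\begin{lemma}\label{lem:lift}
Let $\mu\in\mathcal M$ and $\theta\geq0$.
\begin{enumerate}
\item[(a)] Every $M$-lift satisfies $F(\tilde B;\mu)\leq MF(B;\mu)$.
\item[(b)] If the $i$-th row of $B$ has at most $k$ nonzero entries and sums to $1-d_i\leq1$ for each $i$, then $F(\theta B;\mu)\geq m\,\psi_\opt(\theta,\mu)-\theta\sum_id_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
By continuity we may assume that $\mu$ has finite support. We use the following theorem of Ruozzi \cite{Ruo}. Let $f\geq0$ be defined on $\{0,1\}^N$, and let $\tilde f\geq0$ be defined on $(\{0,1\}^N)^M$ and log-supermodular, that is, $\tilde f(y)\tilde f(y')\leq\tilde f(y\vee y')\tilde f(y\wedge y')$. Suppose that $\tilde f(y^1,\dots,y^M)\leq\prod_tf(z^t)$ always holds, where each coordinate of $z^t$ is the $t$-th largest of the corresponding coordinates of $y^1,\dots,y^M$. Then $\sum\tilde f\leq(\sum f)^M$.

The theorem remains true if $\{0,1\}$ is replaced by the support of $\mu$. To see this, encode $y$ by the indicators $\mathbf 1\{y\geq u\}$ for $u$ in the support, and extend $f$ and $\tilde f$ by zero outside the resulting sublattices. Now take for $f$ and $\tilde f$ the summands of $e^{F(B;\mu)}$ and $e^{F(\tilde B;\mu)}$. The latter is log-supermodular because $B\geq0$. The rearrangement inequality $\sum_ty_i^ty_j^{\pi_e(t)}\leq\sum_tz_i^tz_j^t$ gives the other hypothesis, and (a) follows.

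For (b), fix $q\ll\mu$ and, for each edge, a coupling $\gamma_e$ of $q$ with itself, all with rational masses. Let $M\to\infty$ along multiples of their denominators. Draw the $\pi_e$ independently and uniformly, and put iid variables of law $\mu$ on the vertices of the lift. By Stirling's formula, all fibers have empirical law $q$ with probability $e^{-Mm\KL(q|\mu)+o(M)}$. Given any such configuration, the $M$ pairs above $e$ have empirical law $\gamma_e$ with probability $e^{-M\KL(\gamma_e|q\otimes q)+o(M)}$, independently over the edges. By (a), $e^{MF(\theta B;\mu)}\geq\E e^{F(\theta\tilde B;\mu)}$. Since rational choices are dense, we obtain for every $q$
$$ F(\theta B;\mu)\geq\sum_e\varphi_q(\theta B_e)-m\KL(q|\mu), $$
where
$$ \varphi_q(\beta)=\sup_\gamma\Big\{\beta\int yy'\,d\gamma-\KL(\gamma|q\otimes q)\Big\}. $$
The function $\varphi_q$ is convex, $1$-Lipschitz and zero at the origin. The $i$-th row thus contributes at least $k\varphi_q(\theta(1-d_i)/k)\geq k\varphi_q(\theta/k)-\theta d_i$. We conclude with the identity $\psi_\opt(\theta,\mu)=\sup_q\{k\varphi_q(\theta/k)-\KL(q|\mu)\}$.
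\end{proof}

We next quantify the gap in (a). A simple cycle of length $g$ is \emph{preserved} by a lift if its preimage consists of $M$ cycles of length $g$. It is \emph{unfolded} if its preimage consists only of longer cycles. Put $\theta_k=1/(50k)$.

\begin{lemma}\label{lem:cycle}
Let $B$ have entries at most one, and suppose that its graph has no double edge and has degrees at most $2k$. Consider an $M$-lift that preserves all cycles shorter than $g\geq3$, and that either preserves or unfolds each cycle of length $g$. Let $\mathcal U$ be the set of unfolded cycles of length $g$. Then, for $\mu\in\mathcal M$ and $0\leq\theta\leq\theta_k$,
$$ F(\theta B;\mu)-\frac1MF(\theta\tilde B;\mu)=(\theta V_\mu)^g\sum_{U\in\mathcal U}\prod_{e\in U}B_e+O(m\theta^{g+1}), $$
with a constant depending only on $k$ and $g$.
\end{lemma}

\begin{proof}
Consider a sum of $N$ variables bounded by one, with a dependency graph of maximal degree $D$. By \cite[Chapter 9]{FMN}, its $r$-th cumulant is at most $2^{r-1}r^{r-2}N(D+1)^{r-1}$ in absolute value. The coefficients of $\theta^r$ in $F(\theta B;\mu)$ and $M^{-1}F(\theta\tilde B;\mu)$ are therefore bounded by $m(8ek)^r$. It remains to compare the terms of degree at most $g$.

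View both quantities as power series in the edge weights. The coefficient of a monomial can be computed after deleting the edges that do not occur in it. If all cycles among the remaining edges are preserved, their preimage consists of $M$ disjoint copies, and the two coefficients agree. The only other monomials of degree at most $g$ are the products along some $U\in\mathcal U$.

In $F(B;\mu)$, the coefficient of such a product is the joint cumulant of the variables $y_iy_j$, $(i,j)\in U$. We evaluate it with the Leonov--Shiryaev formula \cite{LS}. Each vertex either links its two edges, with a factor $V_\mu$, or separates them, with a factor $\Phi_\mu^2$, and only connected configurations count. The cumulant is thus $V_\mu^g+gV_\mu^{g-1}\Phi_\mu^2$. In the lift, one sums over the choices of one preimage of each edge of $U$. The connected choices are the $gM$ paths of $g$ consecutive edges, and each has cumulant $V_\mu^{g-1}\Phi_\mu^2$. After division by $M$, the difference is $V_\mu^g$.
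\end{proof}

The same cumulant bound and a direct computation of the mean and variance give
\begin{equation}\label{eq:second}
\psi_{L,\lambda}(\theta,\mu)=\theta\Phi_\mu^2+\frac{\theta^2}2\Big(4\Phi_\mu^2V_\mu+V_\mu^2\sum_j\lambda_j^2\Big)+O(\theta^3),
\end{equation}
uniformly in $L$, $\lambda$, $\mu\in\mathcal M$ and $\theta\leq\theta_k$.

\begin{lemma}\label{lem:strict}
Let $\psi$ be a limit of functions $\psi_{L,\lambda}$ and let $\psi'$ be a free energy. Suppose that, for some $c,C>0$ and $g\geq2$,
$$ \psi(\theta,\mu)-\psi'(\theta,\mu)\geq c(\theta V_\mu)^g-C\theta^{g+1},\qquad\mu\in\mathcal M,\ \theta\leq\theta_k. $$
Then $I_\psi<I_{\psi'}$ on a nonempty interval $(S,s_0)$ that depends only on $c,C,g,k$ and the model.
\end{lemma}

\begin{proof}
Tilting by $e^{-\theta h_a}$ changes $V_\mu$ by $O(\theta)$, and $|\Psi_{\theta,a}|\leq4\theta$ for both free energies. By Jensen's inequality,
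$$ \Lambda_\psi(\theta,a)-\Lambda_{\psi'}(\theta,a)\geq c\,\theta^g\,\E V^g(X)-O(\theta^{g+1}), $$
uniformly in $a$ and $s$. Since $S<1$, we have $\E V^g(X)>0$, and the right side is positive on some interval $(0,\theta_0]$. Moreover, \eqref{eq:mf} with $q=\mu_x$ gives
$$ \Lambda_{\psi'}(\theta,a)\geq\theta\big(\eta-\E h_a(Y)\big)\geq\theta(S-s)\var(Y). $$
Hence $\Lambda_\psi(\theta_0,a)>0$ for all $a$ when $s$ is close to $S$. By convexity in $\theta$, the infimum of $\Lambda_\psi$ is attained at some $(\theta,a)$ with $\theta\leq\theta_0$. This infimum is negative, because \eqref{eq:second} gives $\Lambda_\psi(\theta,\E Y)=\theta(S-s)\var(Y)+O(\theta^2)$. So $\theta>0$ at the minimizer, and there $I_\psi(s)=-\Lambda_\psi(\theta,a)<-\Lambda_{\psi'}(\theta,a)\leq I_{\psi'}(s)$.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:ld}}

By Lemma \ref{lem:cont} and the Arzel\`a--Ascoli theorem, convergent subsequences exist, and the convergence is uniform on $[0,\Theta]\times\mathcal M$. Let $F_m$ be the logarithm appearing in the definition of $\psi_{L,\lambda}$. The edges crossing a given point have total weight at most $\ell_k$. Hence $|F_{m+m'}-F_m-F_{m'}|\leq\theta\ell_k$, which implies $|F_m-m\psi_{L,\lambda}|\leq\theta\ell_k$ for all $m$. The edges created by reading the ranks modulo $n$, and those joining different intervals $A_p$, have total weight $O(\ell_k)=o(n)$. Both hypotheses of Lemma \ref{lem:transfer} thus hold with the limit $\psi$. \hfill$\square$

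\subsection*{Proof of Theorem \ref{th:lag}}

\emph{The bound.} Fix $L$ and $\lambda$. For $m>2\ell_k$, let $B$ be the matrix indexed by $\Z_m$ whose only nonzero entries are $B_{i,i+\ell_j}=\lambda_j$. Then $m^{-1}F(\theta B;\mu)\to\psi_{L,\lambda}(\theta,\mu)$. Let $e_1,\dots,e_k$ be the canonical basis of $\Z_m^k$. Lift $B$ with fiber $\Z_m^k$ by joining $(i,v)$ to $(i+\ell_j,v+e_j)$.

The quantity $i-\sum_jv_j\ell_j\in\Z_m$ is constant along the edges. The lift therefore consists of $m$ disjoint copies of the torus $\Z_m^k$, with weight $\lambda_j$ in direction $j$. Let $T_\lambda$ be the matrix of this torus. The function $\lambda\mapsto F(\theta T_\lambda;\mu)$ is convex and symmetric. With Lemma \ref{lem:lift}(a), we get
\begin{equation}\label{eq:torus}
\frac1mF(\theta B;\mu)\geq\frac1{m^k}F(\theta T_\lambda;\mu)\geq\frac1{m^k}F(\theta T_{(1/k,\dots,1/k)};\mu).
\end{equation}
The torus differs from the grid by edges of total weight $m^{k-1}$, so the right side tends to $\psi_\lag(\theta,\mu)$. Thus $\psi_{L,\lambda}\geq\psi_\lag$, and Proposition \ref{prop:ld} gives $\limsup\mathcal E_n(s)\leq I_\lag(s)$.

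\emph{Sufficiency.} Changing $\lambda$ to $\lambda'$ changes $\psi_{L,\lambda}$ by at most $\theta\sum_j|\lambda_j-\lambda_j'|$, so we may take equal weights. Suppose that $g(L)>kN$ and $m>kN\ell_k$. For each $i\in\Z_m$, the map $v\mapsto i+\sum_jv_j\ell_j$ embeds the grid $\{1,\dots,N\}^k$ in $\Z_m$. Let $H_i$ be $\theta/k$ times the sum of the products $y_uy_{u'}$ over the edges of this copy of the grid. Counting the edges gives
$$ \frac1{N^k}\sum_{i\in\Z_m}H_i=\Big(1-\frac1N\Big)\theta\sum_{u,u'}B_{uu'}y_uy_{u'}. $$
Finner's inequality \cite{Fin} states that $\E\prod f_i^{1/r}\leq\prod(\E f_i)^{1/r}$ for nonnegative functions of independent variables, if each variable enters at most $r$ of the functions. Applying it to $f_i=e^{H_i}$ with $r=N^k$ yields
$$ \psi_{L,\lambda}(\theta,\mu)\leq N^{-k}\log\E e^{H_0}+\theta/N. $$
The right side does not depend on $L$ and tends to $\psi_\lag(\theta,\mu)$ as $N\to\infty$. Hence $\psi_{L,\lambda}\to\psi_\lag$ when $g(L)\to\infty$, and Proposition \ref{prop:ld} applies.

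\emph{Necessity.} Suppose first that the weights do not tend to $1/k$. Along a subsequence, $\sum_j\lambda_j^2$ tends to a limit larger than $1/k$ and $\psi_{L,\lambda}$ tends to some $\psi$. By \eqref{eq:second}, Lemma \ref{lem:strict} applies with $\psi'=\psi_\lag$ and $g=2$.

Suppose now that the weights tend to $1/k$ but $g(L)$ does not tend to infinity. Along a subsequence, $g(L)$ equals a constant $g\geq3$ and $\psi_{L,\lambda}\to\psi$. For $m>g\ell_k$, consider a cycle of $B$ of length at most $g$. The signed numbers $c_j$ of its steps of size $\ell_j$ satisfy $\sum_jc_j\ell_j=0$. The lift above preserves the cycle if $c=0$ and unfolds it otherwise. All cycles shorter than $g$ are thus preserved.

A shortest relation gives a closed walk of length $g$ from every vertex, and this walk is a simple cycle by minimality. So at least $m/g$ cycles of length $g$ are unfolded. Lemma \ref{lem:cycle} and the second inequality in \eqref{eq:torus} give, in the limit,
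$$ \psi(\theta,\mu)-\psi_\lag(\theta,\mu)\geq g^{-1}(\theta V_\mu/k)^g-C\theta^{g+1}. $$
In both cases, Lemma \ref{lem:strict} shows that $I_\psi<I_\lag$ near $S$. \hfill$\square$

\subsection*{Proof of Proposition \ref{prop:worst}}

For $L=\{d,\dots,kd\}$, the chain splits into $d$ independent chains with consecutive lags. Hence $\psi_{L,\lambda}=\psi_\cons$.

In general, for large $m$, the graph of $B$ has $m\tau(L)$ triangles, where
$$ \tau(L)=\#\{(i,j):i<j,\ \ell_j-\ell_i\in L\}\leq k(k-1)/2. $$
In case of equality, the $j-1$ differences $\ell_j-\ell_i$ exhaust $\{\ell_1,\dots,\ell_{j-1}\}$ for each $j$. Then $\ell_j-\ell_1=\ell_{j-1}$, and $L$ has the form $\{d,\dots,kd\}$. Conversely, such sets achieve equality.

A triangle has an odd number of steps, so the lift of the previous proof unfolds it. For equal weights, Lemma \ref{lem:cycle} gives
\begin{equation}\label{eq:triangles}
\psi_{L,\lambda}(\theta,\mu)-\psi_\lag(\theta,\mu)=\tau(L)\,(\theta V_\mu/k)^3+O(\theta^4),
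\end{equation}
uniformly in $L$. If $L$ never has the form $\{d,\dots,kd\}$, every subsequential limit $\psi'$ therefore satisfies $\psi_\cons-\psi'\geq(\theta V_\mu/k)^3-C\theta^4$, where $C$ depends only on $k$. We conclude with Lemma \ref{lem:strict} and Proposition \ref{prop:ld}, applied along a subsequence that realizes the lower limit. \hfill$\square$

\subsection*{Proof of Theorem \ref{th:opt}}

(i) Lemma \ref{lem:lift}(b) applied to $W_A$ is the hypothesis of Lemma \ref{lem:transfer}(a) with $\psi=\psi_\opt$.

\medskip
(ii) Consistency was noted after Lemma \ref{lem:cons}. By (i), it remains to check the hypothesis of Lemma \ref{lem:transfer}(b). Consider a block of $m$ iid variables whose law $\mu$ has $N$ atoms. Their empirical law equals $q$ with probability at most $e^{-m\KL(q|\mu)}$. Given $q$, the $k$ shuffled sequences are independent and uniform among the sequences with empirical law $q$. This uniform law is bounded by $(m+1)^Nq^{\otimes m}$.

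For such a sequence, let $\gamma$ be the empirical law of the pairs $(y_i,y_{i+1})$, $i\in\Z_m$. Both its marginals equal $q$, and
$$ \prod_{i\in\Z_m}q(y_i)=e^{-m\KL(\gamma|q\otimes q)}\prod_{i\in\Z_m}\frac{\gamma(y_i,y_{i+1})}{q(y_i)}. $$
For fixed $\gamma$, the sum of the last product over all sequences in the support of $q$ is the trace of a stochastic matrix, hence at most $N$. Given $q$, the value $\gamma$ thus has probability at most $N(m+1)^Ne^{-m\KL(\gamma|q\otimes q)}$. There are polynomially many values of $q$ and $\gamma$. If $\Sigma$ denotes the sum of the products of successive terms in all $k$ shuffles of the block, we obtain
\begin{equation}\label{eq:block}
\log\E e^{\theta\Sigma/k}\leq m\sup_q\big\{k\varphi_q(\theta/k)-\KL(q|\mu)\big\}+O(\log m)=m\,\psi_\opt(\theta,\mu)+O(\log m).
\end{equation}
Now delete from $W$ the edges between blocks, and those inside the blocks that meet several intervals $A_p$. Their total weight is $O(n/b+b)$. The expectation in Lemma \ref{lem:transfer}(b) then factorizes over the blocks. By \eqref{eq:block}, the required bound holds with an error $O(n\log b/b+b)=o(n)$.

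\medskip
(iii) Let $\mathcal C(Q)$ be the cost in \eqref{eq:primal}. Write $R$ for the law of $X$ under $Q$, and $\gamma_x$ for the conditional law of $(Y,Y')$, with marginals $q_x$. By the chain rule,
\begin{equation}\label{eq:chain}
\mathcal C(Q)=\int\Big(\log\frac{dR}{dP_X}(x)+\KL(q_x|\mu_x)+k\KL(\gamma_x|q_x\otimes q_x)\Big)R(dx).
\end{equation}
The objective defining $\psi_\opt(\theta,e^{-\theta h_a}\mu)$ is upper semicontinuous in $(\gamma,\mu)$ on a compact metric space. It therefore has a maximizer that is Borel in $\mu$ \cite[Proposition 7.33]{BS}. Optimizing first over $\gamma_x$ and then over $R$ gives
\begin{equation}\label{eq:dual}
\Lambda_{\psi_\opt}(\theta,a)=\sup_Q\big\{\theta\,\E_Q\big(YY'-h_a(Y)\big)-\mathcal C(Q)\big\}.
\end{equation}

Let $\mathcal K$ be the set of triples $(u,w,c)=\big(\E_Q(YY'-sY^2),\E_QY,\mathcal C(Q)\big)$ with $c<\infty$. We claim that $\mathcal K$ is convex. Take $Q_0,Q_1$ of finite cost and $\alpha\in[0,1]$. By \eqref{eq:chain}, their total masses and the coordinates of their triples are eight integrals with respect to the atomless measure $P_X$. Lyapunov's convexity theorem gives a Borel set $D$ that carries the fraction $\alpha$ of each integral. The law $\mathbf 1_D(x)Q_0+\mathbf 1_{D^c}(x)Q_1$ realizes the convex combination of the two triples.

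The constraint in \eqref{eq:primal} reads $(1-s)w^2-u\leq0$ and is convex. It holds strictly at some point of $\mathcal K$. Indeed, condition $P$ on $Y$ lying in a short interval around a point $y$ of its support, and let $Y'$ be a conditionally independent copy. The cost is finite and $(u,w)$ is close to $((1-s)y^2,y)$. The midpoint of the triples obtained from two distinct values of $y$ satisfies the constraint strictly. By Lagrange duality, \eqref{eq:primal} equals
$$ \sup_{\theta\geq0}\ \inf_{\mathcal K}\ \max_{|a|\leq1}\big\{c-\theta u+\theta(1-s)(2aw-a^2)\big\}. $$
The minimax theorem allows us to exchange the last two operations. By \eqref{eq:dual}, the result is $I_\opt(s)$.

\medskip
(iv) Lemma \ref{lem:lift}(b) applied to the torus gives $\psi_\lag\geq\psi_\opt$. For $k=1$, a shuffled iid sequence is iid, so \eqref{eq:block} and continuity give the reverse inequality.

Let $k\geq2$. The inequality $I_\cons<I_\lag$ near $S$ follows from \eqref{eq:triangles} and Lemma \ref{lem:strict}. For $m\geq5$, the equally weighted torus $\Z_m^k$ has no triangle and has $\binom k2m^k$ cycles of length four. Lift it with fiber $\{0,1\}^{\mathcal A}$, where $\mathcal A$ is its edge set, by letting $\pi_e$ flip the coordinate $e$. Every simple cycle is unfolded. Apply Lemma \ref{lem:cycle} with $g=4$, and bound the partition function of the lift from below by Lemma \ref{lem:lift}(b). As $m\to\infty$, we get
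$$ \psi_\lag(\theta,\mu)-\psi_\opt(\theta,\mu)\geq\binom k2(\theta V_\mu/k)^4-C\theta^5. $$
Lemma \ref{lem:strict} completes the proof. \hfill$\square$

\end{document}
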